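\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Post}{\operatorname{Post}}

\begin{document}

\title[A short proof of bisimilarity for networked control systems]{A Short Proof of Alternating Approximate Bisimilarity for Incrementally Stable\\ Networked Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a networked control system (NCS), measurements and commands are quantized, delayed and sometimes lost. Borri, Pola and Di Benedetto showed that an NCS is alternatingly approximately bisimilar to a symbolic model on a fine enough grid, if the plant has an incremental Lyapunov function with a uniform modulus of continuity in its second argument. We give a short, self-contained proof. Two states are related when the same commands and delays produce them. The conditions on transitions then hold by construction, in both directions, and what remains is one inequality for the largest error along a run. Only one of the three original bounds on the grid size is needed. We make explicit the conventions on which the original proof relies: states record the held input, the flow and the rounding preserve the state space, and the initial set is approximated by its own grid points. A scalar example shows that the theorem fails if the held input is forgotten.
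\end{abstract}

\maketitle

\section{Introduction}

When a feedback loop is closed over a shared digital channel, the controller sees rounded measurements and its commands take effect after delays that it cannot predict. Symbolic models allow such a Networked Control System (NCS) to be designed with algorithms for finite games, see e.g.\ \cite{Tabuada}. This approach was introduced by Borri, Pola and Di Benedetto. Their main result, \cite[Theorem 5.8]{BPD}, states that an incrementally stable NCS and its symbolic model are alternatingly approximately bisimilar, with any desired precision if the grid is fine enough.

The original proof adapts the argument of Girard, Pola and Tabuada for switched systems \cite[Theorem 4.1]{GPT}. It builds a relation from a sublevel set of a Lyapunov function and verifies that transitions preserve it. Zamani, Mazo, Khaled and Abate \cite[Corollary 5.2]{ZMKA}, who use a different model of the network, start from an abstraction of the plant, such as that of \cite{GPT}, and lift it to the NCS. Unstable plants and dynamic controllers are treated in \cite{BPD19}.

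This paper gives a shorter proof of \cite[Theorem 5.8]{BPD}. We take a relation that transitions preserve by definition, so there is no invariance to establish and no relation to lift. The Lyapunov function serves only to show that the largest error $M$ along a finite run satisfies
\[
M\le e^{-\lambda\tau}M+\gamma(\eta),
\]
where $e^{-\lambda\tau}$ is the contraction over one sampling period and $\gamma(\eta)$ is the cost of one rounding. The Lyapunov hypotheses are those of \cite{BPD} and the condition on the grid is weaker. Like the original proof, ours needs states that record the held input, a state space preserved by the flow and by rounding, and an initial set approximated by its grid points. The subsequent control design in \cite{BPD} is not revisited.

Sections 2--4 fix the notation, the class of NCS and the notion of equivalence. Section 5 contains the two models, the theorem and its proof. Section 6 uses a scalar plant to show that the held input must be recorded and that the precision obtained is tight. Section 7 concludes.

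\section{Notation}

We write $[a;b]$ for the set of integers in $[a,b]$ and $\Vert\cdot\Vert$ for the infinity norm. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty[$ that vanish at $0$. For $A\subseteq\mathbb R^n$ and $\mu>0$, let $[A]_\mu=A\cap\mu\mathbb Z^n$, and let $\hat\mu_A$ be the length of the shortest side of the smallest coordinate box containing $A$. The inverse of a relation $\mathcal R$ is $\mathcal R^{-1}$.

\section{Networked Control Systems}

We summarize the features of the NCS $\Sigma$ of \cite{BPD} that enter the theorem.

\medskip
\textit{Plant.} The plant is
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad x\in X\subseteq\mathbb R^n,\quad x(0)\in X_0\subseteq X,\quad u\in U\subseteq\mathbb R^m,
\end{equation}
with $0\in U$ and $f$ Lipschitz on compact sets. Its solution from $x$ under the constant input $u$ is $\mathbf x(t,x,u)$. The plant is forward complete on its state space:
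\begin{itemize}
\item[(A.1)] $\mathbf x(t,x,u)$ exists and lies in $X$ for all $t\ge0$, $x\in X$ and $u\in U$.
\end{itemize}

\medskip
\textit{Holder and sensor.} Both operate with period $\tau>0$. Commands belong to $U_\tau=[U]_{\mu_u}$, where $\mu_u>0$, and one period of the plant is described by
\[
F_u(x)=\mathbf x(\tau,x,u).
\]
The initial content of the holder lies in a given nonempty set $U_0\subseteq U_\tau$. This is a singleton if the content is known, and all of $U_\tau$ if it is arbitrary.

\medskip
\textit{Quantization.} Fix a grid size $\mu_x>0$. For $z\in[X]_{\mu_x}$ and $u\in U_\tau$, let $G_u(z)$ be the grid point to which $F_u(z)$ is rounded. We denote by $\eta\in[0,\mu_x]$ a bound on the rounding error, in the following sense:
\begin{itemize}
\item[(A.2)] Each $G_u(z)$ lies in $[X]_{\mu_x}$ and within distance $\eta$ of $F_u(z)$. Each point of $X_0$ lies within distance $\eta$ of a point of $[X_0]_{\mu_x}$.
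\end{itemize}
In \cite{BPD} rounding is to a nearest grid point, which corresponds to $\eta=\mu_x/2$.

\medskip
\textit{Network.} Waiting, transmission, computation and a bounded number of consecutive dropouts add up to a loop delay in an interval $[\Delta_{\min},\Delta_{\max}]$, with $\Delta_{\min}>0$. An iteration of the loop therefore lasts $N\in[N_{\min};N_{\max}]$ periods, where $N_{\min}=\lceil\Delta_{\min}/\tau\rceil$ and $N_{\max}=\lceil\Delta_{\max}/\tau\rceil$. The controller has no influence on $N$.

\begin{remark}
The proof in \cite{BPD} uses (A.1) and (A.2) without listing them. It takes the rounding of a point of $X_0$ to be an initial symbolic state, and it picks successors of every admissible length in both models. Some such convention is unavoidable. For example, if $X_0$ is a single point off the grid, the symbolic model has no initial state.
\end{remark}

\section{Systems and approximate equivalence}

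The NCS and its symbolic model are compared as objects of the following kind.

\begin{definition}\cite{Tabuada}
A \emph{system} $S=(X,X_0,U,\longrightarrow,Y,H)$ has states $X$, initial states $X_0\subseteq X$, inputs $U$, transitions ${\longrightarrow}\subseteq X\times U\times X$ and an output map $H:X\to Y$. We write $x\xrightarrow{u}x'$ for a transition and call the elements of $\Post_u(x)=\{x':x\xrightarrow{u}x'\}$ the $u$--successors of $x$.
\end{definition}

\begin{definition}\label{def:alt}\cite{PT,Tabuada}
Let $S_1$ and $S_2$ be systems whose common output set carries a metric $d$, and let $\varepsilon\ge0$. A relation $\mathcal R\subseteq X_1\times X_2$ is an \emph{alternating $\varepsilon$--approximate ($A\varepsilon A$) simulation} from $S_1$ to $S_2$ when:
\begin{itemize}
\item[(i)] each initial state of $S_1$ is related to an initial state of $S_2$;
\item[(ii)] $d(H_1(x_1),H_2(x_2))\le\varepsilon$ whenever $(x_1,x_2)\in\mathcal R$;
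\item[(iii)] given $(x_1,x_2)\in\mathcal R$ and $u_1\in U_1$, there is $u_2\in U_2$ such that each $x_2'\in\Post_{u_2}(x_2)$ satisfies $(x_1',x_2')\in\mathcal R$ for some $x_1'\in\Post_{u_1}(x_1)$.
\end{itemize}
The systems are \emph{$A\varepsilon A$--bisimilar} if, for some such $\mathcal R$, the inverse $\mathcal R^{-1}$ is an $A\varepsilon A$ simulation from $S_2$ to $S_1$.
\end{definition}

\section{Symbolic models for NCS}

We first recall the two systems of \cite[Section 5]{BPD}. One iteration of the loop is described by the held input $u^-$, the new command $u^+$ and the duration $N$. We call the triple
\[
m=(u^-,u^+,N)\in\mathcal M:=U_\tau\times U_\tau\times[N_{\min};N_{\max}]
\]
a \emph{move}. During its $N$ periods the plant receives the inputs
\[
w_1=\dots=w_{N-1}=u^-,\qquad w_N=u^+.
\]
The system $S(\Sigma)$ has input set $U_\tau$ and is defined as follows.
\begin{itemize}
\item The initial states are the points of $X_0$. Each is its own output.
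\item The other states are the pairs $(x_1,m)\in X\times\mathcal M$. The output of $(x_1,m)$ is the block of samples $(x_1,\dots,x_N)$, where $x_i=F_{w_i}(x_{i-1})$ for $i\in[2;N]$.
\item A move is \emph{available} at an initial state if its held input lies in $U_0$. It is available at $(x_1,m)$ if its held input is the command of $m$.
\item Each move $m=(u^-,u^+,N)$ available at a state $x$ gives one transition
\[
x\xrightarrow{u^+}(F_{w_1}(z),m),
\]
where $z$ is the last sample in the output of $x$.
\end{itemize}
The symbolic model $S_*(\Sigma)$ is defined in the same way, with $[X]_{\mu_x}$, $[X_0]_{\mu_x}$ and $G$ in place of $X$, $X_0$ and $F$. It is finite when $X$ and $U$ are bounded. The outputs of both systems are finite sequences in $X$. The distance between two of them is $\max_i\Vert x_i-x_i'\Vert$ if their lengths agree, and $+\infty$ otherwise.

\begin{remark}\label{rem:states}
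In \cite{BPD} a state is written either as the block $(x_1,\dots,x_N)$ or as the tuple $(x_1,u^-,u^+,N)$, and the two forms are treated as equivalent \cite[Remark 5.2]{BPD}. We use the tuple. The choice is immaterial when a block determines its command $u^+$. Otherwise the command has to be stored: the original proof computes all successors of a state from a single $u^+$, and Section \ref{sec:example} shows that the theorem is false for bare blocks. The equations of \cite{BPD} also leave open whether $w_1$ is $u^-$ or $u^+$ when $N=1$. The proof below applies verbatim to either choice.
\end{remark}

Incremental stability of the plant is expressed by a Lyapunov function.

\begin{definition}\cite{Angeli}
A smooth $V:X\times X\to\mathbb R$ is a \emph{$\delta$--GAS Lyapunov function} for (\ref{plant}) if there are $\lambda>0$ and $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ such that, for all $x,x'\in X$ and $u\in U$,
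\begin{gather}
\underline\alpha(\Vert x-x'\Vert)\le V(x,x')\le\overline\alpha(\Vert x-x'\Vert),\label{bounds}\\
\frac{\partial V}{\partial x}f(x,u)+\frac{\partial V}{\partial x'}f(x',u)\le-\lambda V(x,x').\label{decay}
\end{gather}
\end{definition}

By (\ref{bounds}), $V$ is nonnegative and vanishes on the diagonal. By (\ref{decay}), the function $e^{\lambda t}V(\mathbf x(t,x,u),\mathbf x(t,x',u))$ is nonincreasing in $t$, so
\begin{equation}\label{contract}
V(F_u(x),F_u(x'))\le e^{-\lambda\tau}V(x,x').
\end{equation}
The last assertion of the following result is \cite[Theorem 5.8]{BPD}.

\begin{theorem}\label{main}
Let $\Sigma$ satisfy {\rm(A.1)} and {\rm(A.2)}, and assume that:
\begin{itemize}
\item[(H1)] the plant has a $\delta$--GAS Lyapunov function $V$;
\item[(H2)] for some $\gamma\in\mathcal K_\infty$ and all $x,x',x''\in X$,
\[
V(x,x')-V(x,x'')\le\gamma(\Vert x'-x''\Vert).
\]
\end{itemize}
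Then the systems $S(\Sigma)$ and $S_*(\Sigma)$ defined above are $A\varepsilon A$--bisimilar for every $\varepsilon>0$ such that
\begin{equation}\label{cond}
\gamma(\eta)\le(1-e^{-\lambda\tau})\,\underline\alpha(\varepsilon).
\end{equation}
In particular, since $\eta\le\mu_x$, they are $A\varepsilon A$--bisimilar whenever
\begin{equation}\label{oldcond}
\mu_x\le\min\left\{\gamma^{-1}\big((1-e^{-\lambda\tau})\underline\alpha(\varepsilon)\big),\ \overline\alpha^{-1}(\underline\alpha(\varepsilon)),\ \hat\mu_X\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $(x,x^*)\in\mathcal R$ if one finite, possibly empty, sequence of moves leads to $x$ in $S(\Sigma)$ and to $x^*$ in $S_*(\Sigma)$, from initial states $z_0$ and $z_0^*$ with $\Vert z_0-z_0^*\Vert\le\eta$.

Condition (i) of Definition \ref{def:alt} holds for $\mathcal R$ by (A.2), and for $\mathcal R^{-1}$ because $[X_0]_{\mu_x}\subseteq X_0$. Related states have the same available moves, and each such move takes them to related states. This gives (iii) for both $\mathcal R$ and $\mathcal R^{-1}$, with $u_2=u_1$.

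For (ii), let $z_0,\dots,z_K$ and $z_0^*,\dots,z_K^*$ be all the samples along the two runs. The outputs of $x$ and $x^*$ are final segments of these lists, of equal length. Choose $s$ at which $V(z_s,z_s^*)$ takes its largest value $M$. Then $z_s^*$ is within $\eta$ of a point $p\in X$ with $V(z_s,p)\le e^{-\lambda\tau}M$. Indeed, if $s=0$, take $p=z_0$. Otherwise $z_s=F_w(z_{s-1})$ and $z_s^*=G_w(z_{s-1}^*)$ for the same input $w$, and $p=F_w(z_{s-1}^*)$ works by (A.2) and (\ref{contract}). Hence (H2) gives
\begin{equation}\label{key}
M\le V(z_s,p)+\gamma(\eta)\le e^{-\lambda\tau}M+\gamma(\eta).
\end{equation}
So $M\le\underline\alpha(\varepsilon)$ by (\ref{cond}), and $\Vert z_k-z_k^*\Vert\le\varepsilon$ for every $k$ by (\ref{bounds}).
\end{proof}

\begin{remark}
In \cite{BPD} the function $V$ is part of the relation, so every claim that two states are related needs an estimate. There is one for initial states, one for the first sample of a block, an induction through the block, one for its last sample, and then a second pass for the inverse relation. The route through \cite{GPT,ZMKA} needs an initial estimate and an invariance argument for the plant, followed by a lifting theorem for the network. Here $\mathcal R$ involves neither $V$ nor $\varepsilon$, and the only estimate, (\ref{key}), ignores how the samples are grouped into blocks. For nearest--point rounding, (\ref{cond}) reads
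\[
\mu_x\le2\gamma^{-1}\big((1-e^{-\lambda\tau})\underline\alpha(\varepsilon)\big).
\]
\end{remark}

\begin{remark}
The ingredients have earlier sources. Splitting the error of one step into a contraction and a rounding term is inequality (4.2) of \cite{GPT}, and is also the basis of the proof in \cite{BPD}. Relating states with a common history is the classical reason why trace equivalence and bisimilarity agree for deterministic systems; see \cite{GP} for the metric setting. It applies here because both systems are deterministic once the move is given. Bounding a maximum in terms of itself is the usual small--gain device. That (H2) lets $\gamma$ play the role of $\overline\alpha$ is an observation we recall from work on switched systems, cf.\ \cite{SG}. Our contribution is to combine these ideas so that the network drops out of the estimates. No result of the cited papers is invoked.
\end{remark}

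\section{An illustrative example}\label{sec:example}

This section tests the statement of Theorem \ref{main} and is not needed for its proof. Consider the scalar plant $\dot x=-x+u$, with $\mu_x=1$ and rounding to the nearest integer. For $\delta>0$ set
\[
\phi(r)=\sqrt{r^2+\delta^2}-\delta,\qquad V(x,x')=\phi(|x-x'|).
\]
The function $V$ is smooth. The function $\phi$ is convex and $1$--Lipschitz, with $\phi(0)=0$ and $\phi(r)\ge r-\delta$. Convexity gives $r\phi'(r)\ge\phi(r)$. Thus (H1) and (H2) hold with $\lambda=1$, $\underline\alpha=\overline\alpha=\phi$ and $\gamma(r)=r$.

\medskip
\textit{The held input must be recorded.} Let $\bar S$ and $\bar S_*$ be obtained from $S(\Sigma)$ and $S_*(\Sigma)$ by merging states with equal outputs and keeping all transitions. These are the systems on bare blocks of Remark \ref{rem:states}. Take
\begin{gather*}
X=[-25,25],\quad X_0=\{25\},\quad U=[-1,2],\quad \mu_u=b:=4/3,\\
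e^{-\tau}=0.4,\quad N_{\min}=N_{\max}=3,
\end{gather*}
and any $U_0$ containing $0$. Then $U_\tau=\{0,b\}$, $F_0(x)=0.4x$ and $F_b(x)=0.4x+0.8$. Assumptions (A.1) and (A.2) hold with $\eta=1/2$. For $\varepsilon=1.67$ and $\delta=1/300$ we have $\phi(\varepsilon)\ge5/3$, so (\ref{oldcond}) holds as well.

Suppose there is an $A\varepsilon A$ simulation from $\bar S$ to $\bar S_*$. By (i) it contains $(25,25)$. Since $G_0(4)=G_b(4)=2$, the block $x^*=(10,4,2)$ is a successor of $25$ in $\bar S_*$ under either command. By (iii) with $u_1=0$, it is related to a $0$--successor $x$ of $25$ in $\bar S$, so
\[
x=(10,\ 4,\ 1.6)\qquad\text{or}\qquad x=(10.8,\ 5.12,\ 2.048).
\]
Both blocks force $u^+=0$. Hence the second sample of every successor of $x$ is at most $0.4^2\cdot2.048=0.32768$. On the other hand, $x^*$ is compatible with $u^+=b$, and $G_b(2)=2$. Under either command it therefore has a successor whose second sample is $2$. As $2-0.32768>\varepsilon$, conditions (ii) and (iii) cannot both hold. So $\bar S$ and $\bar S_*$ are not $A\varepsilon A$--bisimilar.

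\medskip
\textit{The precision is tight.} Now take $X=U=[-1,1]$, $X_0=\{1\}$, $\mu_u=2$ and $e^{-\tau}>1/2$. The only command is $0$, the map $G_0$ fixes $-1$, $0$ and $1$, and (A.1) and (A.2) hold with $\eta=1-e^{-\tau}$. Condition (\ref{cond}) becomes $\phi(\varepsilon)\ge1$. Since $\delta$ is arbitrary, Theorem \ref{main} gives $A\varepsilon A$--bisimilarity for every $\varepsilon>1$. The true samples tend to $0$ while the symbolic ones stay at $1$, so no $\varepsilon<1$ is possible.

\section{Conclusions}

Under (A.1), (A.2), (H1) and (H2), and with the held input stored in the state, the bisimulation theorem of \cite{BPD} reduces to the inequality (\ref{key}). The argument uses only one property of the network: it offers the same choices to the plant and to the model, and each choice feeds them the same inputs. This explains why the guaranteed precision does not depend on the delay bounds.

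\end{document}
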